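# Condensation at the Edge of Stability: Adaptive-Stepsize SGLD on High-Dimensional Gaussian and Valley Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

SA-SGLD lowers its stepsize when the stochastic gradient norm grows, and weights its samples by elapsed time. It has been seen to stay stable at stepsizes where SGLD diverges, but its theory covers only small steps. We determine what it samples at large steps for two classes of posteriors. We assume that the smallest allowed step is stable and that the stepsize rule obeys an explicit bound on gain and memory. The published neural network settings satisfy this bound.

For Gaussian targets with bounded condition number and additive Gaussian gradient noise, the stationary stepsize concentrates at the root of one scalar equation as the dimension $d$ grows. This equation can undergo a transition of Bose–Einstein type. Past the transition, the step is pinned at the stability limit and an oscillation of order $\sqrt d$ forms in the sharpest directions. Reweighting does not remove it. With exact gradients, averaging two consecutive iterates recovers the target to Wasserstein error $o(\sqrt d)$.

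For non-Gaussian posteriors near a compact manifold of minimizers, with an isolated top Hessian eigenvalue, we take the large-data limit and then $d\to\infty$. We identify the free energy that drives the sampler along the manifold. If only the top eigenvalue varies and the whole manifold is past the transition, the samples collapse onto the critical points of that eigenvalue, although the posterior has a fixed positive density.

## 1 Introduction

The practical appeal of an adaptive stepsize is that it permits large steps. Rajpal, Leimkuhler and Jiang [1] introduced SA-SGLD, which controls the step of stochastic gradient Langevin dynamics (SGLD) [2] through the gradient norm. On a Bayesian neural network, they report good predictive performance at a mean stepsize for which SGLD diverges. Their bias bound concerns a base stepsize tending to zero, so it does not describe this regime.

We describe the stationary behaviour of SA-SGLD at fixed base stepsize in high dimension. The gradient norm sums over $d$ directions, so a single unstable direction has little effect on it until its amplitude reaches order $\sqrt d$. Only then does the step fall to the stability limit. The sampler therefore stays stable by maintaining a large permanent oscillation.

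We prove this for every invariant law on Gaussian targets and compute the amplitude (Theorem 1, Corollary 1). We then compute the force that the oscillation exerts along a valley of minimizers (Theorem 2). This force can erase the posterior uncertainty along the valley (Corollary 2). The assumptions are those summarized in the abstract and are stated fully in Sections 3 and 4.

The main difficulty is that the feedback is neither weak nor slow, so the stepsize might cycle or behave chaotically. Two matching inequalities (Lemma 3) exclude this globally.

## 2 Background

### 2.1 SGLD on a Gaussian target

Let $\pi=\mathcal N(0,H^{-1})$, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $v_i$. Let $\eta_n\sim\mathcal N(0,\Sigma)$ and $\xi_n\sim\mathcal N(0,I)$ be independent. SGLD with step $h$ is
$$\theta_{n+1}=\theta_n-hG_n+\sqrt{2h}\,\xi_n,\qquad G_n=H\theta_n+\eta_n .$$
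It is stable exactly when $h<2/\lambda_1$. Its stationary covariance solves $C_h=(I-hH)C_h(I-hH)+2hI+h^2\Sigma$. The diagonal entries in the eigenbasis give
$$S(h):=\frac{\mathbb E\|G_n\|^2}{d}=\frac{\operatorname{tr}(H^2C_h)+\operatorname{tr}\Sigma}{d}=\int\frac{\nu_d(d\lambda)}{1-h\lambda/2},\tag{1}$$
where $\nu_d=d^{-1}\sum_i(\lambda_i+v_i^\top\Sigma v_i)\,\delta_{\lambda_i}$.

### 2.2 Adaptive stepsizes for sampling

SA-SGLD derives from the SamAdams scheme [3]. It smooths the monitor $\|G_n\|^2/\alpha$ with memory $\rho=e^{-\alpha\Delta\tau}$ to obtain $\zeta$, and takes the step
$$\psi(\zeta)=\Delta\tau\,\frac{m\zeta^r+M}{\zeta^r+1}.\tag{2}$$
Related time-rescaled samplers are studied in [4, 5, 6]. These works justify their methods by comparison with a continuous-time diffusion, which has no stability limit.

### 2.3 The edge of stability

Optimizers often operate where stepsize times sharpness is close to 2 [7]. Cohen et al. [8] model this heuristically for scalar RMSProp, including a drift towards low sharpness. Deterministic drifts of this kind are proved for normalized gradient descent [9] and for damped Polyak steps [10]. Fong and Yang [11] study the feedback mechanism in Adam.

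For noisy dynamics with a fixed step, Damian, Ma and Lee [12] found a regularizer proportional to $-\log\det(I-hH/2)$, which is one term of our free energy. Li, Wang and Arora [13] derived small-step diffusions on manifolds of minimizers. We know of no earlier description of the invariant laws of an adaptive sampler at the edge. The transition we find is a dynamical counterpart of the one in the Berlin–Kac spherical model [14].

## 3 Methodology

Since $\|G_n\|^2$ is of order $d$, the rule (2) saturates unless $\alpha$ is also of order $d$. We therefore study
$$\zeta_n=\rho\zeta_{n-1}+(1-\rho)\frac{\|G_n\|^2}{d},\qquad h_n=\psi(\zeta_n),\qquad \theta_{n+1}=\theta_n-h_nG_n+\sqrt{2h_n}\,\xi_n .\tag{3}$$
As in [1], the same stochastic gradient sets the step and drives the update. We omit the small regularizing constant in the monitor. The function $\psi$ and all constants below are independent of $d$.

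**(A1) Stepsize rule.** The map $\psi:[0,\infty)\to(h_-,h_+]$ is a decreasing bijection, with $h_->0$. It is $C^1$ on $(0,\infty)$ and satisfies $-z\psi'(z)\le\kappa\psi(z)$. Moreover $0\le\rho\le\rho_0<1$ and
$$\kappa<\frac{1-\rho_0}{3(1+\rho_0)} .$$

**(A2) Target.** The spectrum of $H$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, the norm $\|\Sigma\|$ is bounded by a constant, and $h_-\lambda_+<2$.

No smallness is required of $h_+$. The rule (2) admits the gain bound $\kappa=r(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$. The network experiments of [1] have $\kappa\le1/6$ and $\rho\le e^{-200}$, so they satisfy (A1). In that parametrization, taking $\alpha=d$ forces $\rho\to0$.

If the step were constant, it would solve
$$h_*=\psi(S(h_*)),\qquad 0<h_*<2/\lambda_1 .\tag{4}$$
This equation has exactly one root, because $h-\psi(S(h))$ increases from a negative value to $2/\lambda_1-h_->0$. Write $S_*=S(h_*)$ and $C_*=C_{h_*}$. Let $\theta_n^*$ be stationary SGLD with step $h_*$, driven by the same noise as (3).

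## 4 Theoretical Results

All proofs are in Appendix A.

**Lemma 1 (Stability).** *Under (A1) and (A2), the chain $(\theta_n,\zeta_{n-1})$ has an invariant law. Under every invariant law, each moment of $\|\theta_n\|^2/d$ and of $\zeta_n$ is bounded independently of $d$.*

From now on the chain is stationary, with any of its invariant laws.

**Theorem 1 (Stationary behaviour at fixed base stepsize).** *Assume (A1) and (A2). The following hold as $d\to\infty$, uniformly over $H$, $\Sigma$, $\rho$ and the invariant law.*

1. *In $L^2$, $\;h_n-h_*\to0$ and $(\|H\theta_n\|^2+\operatorname{tr}\Sigma)/d-S_*\to0$.*
2. *Fix $b>0$. Let $P$ be a spectral projection of $H$ onto eigenvalues satisfying $h_*\lambda\le2-b$, and let $Q=I-P$. Then*
$$\mathbb E\|P(\theta_n-\theta^*_n)\|^2=o(d),\qquad \mathbb E\,\big|\|HQ\theta_n\|^2-\operatorname{tr}(H^2QC_*)\big|=o(d).$$
3. *If $\Sigma=0$, then $W_2\big(\operatorname{Law}(\tfrac12(\theta_n+\theta_{n+1})),\pi\big)=o(\sqrt d)$.*

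By part 1 the time weights are asymptotically constant. Reweighting therefore changes the law of the samples by $o(1)$ in total variation. Part 3 uses a fixed-step cancellation analogous to the Gaussian exactness of the Leimkuhler–Matthews scheme [15], and shows that it survives at the edge.

**Corollary 1 (Condensation).** *Assume (A1) and (A2). Suppose that $\lambda_1\to\Lambda$ and $\nu_d\to\nu$ weakly. Set $\psi(\infty)=h_-$ and*
$$s_c=\int\frac{\nu(d\lambda)}{1-\lambda/\Lambda}\in(0,\infty].$$

1. *If $\psi(s_c)<2/\Lambda$, then $h_n$ converges to a constant below $2/\Lambda$, and $\sup_{\|v\|=1}\mathbb E\langle v,\theta_n\rangle^2=o(d)$.*
2. *If $\psi(s_c)>2/\Lambda$, then $h_n\to2/\Lambda$. With $Q_b$ the projection onto eigenvalues above $\Lambda-b$,*
$$\lim_{b\downarrow0}\limsup_{d\to\infty}\mathbb E\left|\frac{\|Q_b\theta_n\|^2}{d}-c_*\right|=0,\qquad c_*=\frac{\psi^{-1}(2/\Lambda)-s_c}{\Lambda^2}>0 .$$
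*If also $\liminf(\lambda_1-\lambda_2)>0$, then $\langle v_1,\theta_n\rangle/\sqrt d$ converges in law to $\pm\sqrt{c_*}$ with equal probabilities. Consecutive iterates have opposite signs with probability tending to one.*

We call the second case the *condensed phase*. In it, raising the base stepsize leaves the limiting step unchanged and enlarges the oscillation. The value $s_c$ is finite whenever $\Lambda$ is an outlier, or the density of $\nu$ vanishes at $\Lambda$ like a positive power.

We now turn to non-Gaussian posteriors. Overparametrized models have manifolds of minimizers, and much of their posterior uncertainty lies along these manifolds.

**(A3) Valley.** A compact connected smooth Riemannian $k$-manifold $\Gamma$ without boundary is isometrically embedded in $\mathbb R^{k+d}$ for each large $d$. The loss $\ell=\ell_d$ is smooth near $\Gamma$, and both $\ell$ and $\nabla\ell$ vanish on $\Gamma$. Let $H(y)$ be its Hessian restricted to the normal space at $y\in\Gamma$. Uniformly in $y$ and $d$:

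- the spectrum of $H(y)$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, with $h_-\lambda_+<2$;
- the gap $\lambda_1(y)-\lambda_2(y)$ is bounded below by a positive constant;
- for unit tangent vectors $v$, the restriction $B_v$ of $\nabla^3\ell(y)[\cdot,\cdot,v]$ to the normal space has bounded operator norm.

The target is proportional to $e^{-\ell/\varepsilon^2}$ on the tube of radius $R$ around $\Gamma$. Here $\varepsilon^{-2}$ plays the role of the sample size, and $R$ is small and independent of $\varepsilon$. Let $\Pi$ be the nearest-point projection onto $\Gamma$. By Laplace's method, the posterior law of $\Pi\theta$ tends to the density proportional to $\det H(y)^{-1/2}$ as $\varepsilon\to0$.

We run SA-SGLD on the matching scale, with time step $\varepsilon^2h_n$:
$$G_n=\varepsilon^{-1}\nabla\ell(\theta_n)+\eta_n,\qquad \theta_{n+1}=\theta_n+\varepsilon\big(-h_nG_n+\sqrt{2h_n}\,\xi_n\big).\tag{5}$$
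The variables $\zeta_n$ and $h_n$ are as in (3). The noise $\eta_n\sim\mathcal N(0,\sigma^2H(\Pi\theta_n))$ lies in the normal space, with $\sigma\ge0$ fixed. Moves that leave the tube are rejected. For a stationary chain, define the time-weighted law
$$\mu_\varepsilon(A)=\mathbb E[h_n\mathbf 1\{\Pi\theta_n\in A\}]/\mathbb E h_n .$$

**Theorem 2 (Free energy along a valley).** *Assume (A1) and (A3). Define*
$$F_d(y)=\frac{\log\det H(y)}{2d}+\min_h\left\{-\frac{1+\sigma^2}{2d}\log\det\Big(I-\frac h2H(y)\Big)+\frac14\int_h^{h_+}\psi^{-1}(t)\,dt\right\},$$
*where the minimum is over $h\in(h_-,h_+]$ with $h<2/\lambda_1(y)$. The chain (5) has an invariant law. For each $d$, let $\mu^d$ be any weak limit point of $\mu_\varepsilon$ as $\varepsilon\to0$. Then there is a bounded measurable vector field $V_d$ on $\Gamma$ such that*
$$\int_\Gamma(\Delta f-V_d\cdot\nabla f)\,d\mu^d=0\quad\text{for all smooth }f,\qquad \sup_\Gamma\|V_d-d\,\nabla F_d\|=o(d).\tag{6}$$
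*If $\Gamma$ is a closed curve, then $\mu^d$ has density $\exp\{-d\,(F_d-\min F_d)+o(d)\}$, uniformly on $\Gamma$.*

The first term of $F_d$ is the free energy of the posterior. The second is created by the algorithm. The force is a gradient to leading order because the derivative in $h$ of the second log-determinant term is $S(h)/4$, a multiple of the monitored quantity.

**Corollary 2 (Posterior collapse).** *In Theorem 2, suppose that $\lambda_1(y)=\Lambda(y)$ does not depend on $d$, that $\lambda_2,\dots,\lambda_d$ do not depend on $y$, and that $\nu_d\to\nu$. Suppose that every $y$ is in the condensed phase.*

*Then the limiting posterior on $\Gamma$ has density proportional to $\Lambda^{-1/2}$ for every $d$. However, every weak limit of $\mu^d$ as $d\to\infty$ is supported on the critical points of $\Lambda$. If $\Gamma$ is a closed curve, it is supported on the global minimizers of $\Lambda$.*

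## 5 Examples

Both examples are evaluations of the formulas above. They use exact gradients, $\alpha=d$, and rule (2) with $m=1/2$, $M=2$, $r=1/2$.

### 5.1 One sharp direction

Let $H=\operatorname{diag}(4,1,\dots,1)$. The stability limit is $1/2$, and $s_c=4/3$. The transition occurs at $\Delta\tau\approx0.418$. For every base stepsize between this value and $1$, the actual step converges to $1/2$.

At $\Delta\tau=1/2$ we have $\psi^{-1}(1/2)=4$, so $c_*=1/6$. The first coordinate alternates between approximately $\pm\sqrt{d/6}$. Its posterior standard deviation is $1/2$.

### 5.2 A circular valley

Let $\Gamma$ be the unit circle, with angle $y$ and normal coordinates $z\in\mathbb R^d$. Take $\Delta\tau=1/2$ and
$$\ell=\tfrac12\Lambda(y)z_1^2+\tfrac12\sum_{i\ge2}z_i^2,\qquad \Lambda(y)=5-\cos y .$$
The limiting posterior density of $y$ varies by a factor of only $\sqrt{3/2}$. Every $y$ is in the condensed phase, so the limiting weighted law $\mu^d$ converges to the point mass at $y=0$.

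For a constant step $h<1/3$, the averaging argument of Appendix A.6 gives a density proportional to $((1-h\Lambda/2)/\Lambda)^{1/2}$ for every $d$. Stable fixed-step SGLD therefore does not collapse here.

## 6 Conclusion

On these posteriors, a bounded trajectory and a steady stepsize do not indicate accurate sampling. Past an explicit threshold, SA-SGLD maintains both through a macroscopic oscillation. Averaging consecutive iterates removes that oscillation to leading order on Gaussian targets. It cannot undo the drift along a valley, where consecutive iterates have almost the same projection.

## 7 Limitations and Future Work

The results are asymptotic and concern stationary laws. Theorem 2 takes $\varepsilon\to0$ before $d\to\infty$, and our noise models are Gaussian. The stability reported in [1] is consistent with Corollary 1, but we do not claim that their network is in the condensed phase.

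Assumption (A1) excludes the combination of long memory and high gain used by RMSProp. Some restriction on gain should be expected. The noiseless one-mode map $g\mapsto(1-\lambda\psi(g))^2g$ has derivative $1+4g\psi'(g)/\psi(g)$ at its positive fixed point, which is unstable for gain above $1/2$. The sharp range of $(\kappa,\rho)$ remains open, as do the kinetic and coordinatewise cases.

## Appendix A: Proofs

We pair an inequality for the Langevin update with an opposite one for the stepsize rule. This strategy comes from the theory of dissipative feedback systems [16]. The valley argument is a stationary version of stochastic averaging [17].

Through Section A.5, the constants $c,C>0$ depend only on $\psi$ and the constants in (A1) and (A2). Stationary chains are indexed by $\mathbb Z$. A random variable is *negligible* if each of its moments is bounded uniformly in $d$ and its $L^1$ norm is $O(d^{-c})$. By Hölder's inequality, it stays negligible when multiplied by a variable with uniformly bounded moments.

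Since $\psi$ is bounded and $|\psi'(z)|\le\kappa h_+/z$,
$$|\psi(z)-\psi(z')|\le C|z-z'|\qquad(z\ge\lambda_-,\ z'\ge0).\tag{7}$$

### A.1 Proof of Lemma 1

Fix $\bar h$ with $h_-<\bar h<\min(h_+,2/\lambda_+)$. Choose $D$ with $\psi((1-\rho_0)D^2)\le\bar h$.

If $\|G_n\|\ge D\sqrt d$, then $h_n\in[h_-,\bar h]$, so $\|I-h_nH\|\le q$ for a constant $q<1$. Otherwise $\|\theta_n\|\le(D\sqrt d+\|\eta_n\|)/\lambda_-$. In both cases
$$\|\theta_{n+1}\|\le q\|\theta_n\|+C(\sqrt d+\|\eta_n\|+\|\xi_n\|).\tag{8}$$
The chain is therefore tight. It is also Feller, so an invariant law exists. In stationarity, iterating (8) backwards bounds the moments of $\|\theta_n\|^2/d$. The identity $\zeta_n=(1-\rho)\sum_{i\ge0}\rho^i\|G_{n-i}\|^2/d$ bounds those of $\zeta_n$. ∎

We also have $\lambda_-\le S_*\le C$. The upper bound follows from (1) if $h_*\le\bar h$, and from $S_*=\psi^{-1}(h_*)\le\psi^{-1}(\bar h)$ otherwise.

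### A.2 Reduction to a scalar recursion

Split $[\lambda_-,\lambda_+]$ into $J=\lceil d^{1/3}\rceil$ equal intervals and discard those containing no eigenvalue. For interval $j$, let $P_j$ be its spectral projection and $\bar\lambda_j$ one of its eigenvalues. Put $p_j=\operatorname{tr}(P_j(H+\Sigma))/d$. Define
$$T_a(w)=(1-a)^2w+2a .$$
This nondecreasing map preserves $[1,\infty)$.

**Lemma 2.** *There are jointly stationary variables $w_{j,n}\ge1$ with the following property. Put*
$$g_n=\sum_jp_jw_{j,n},\qquad z_n=(1-\rho)\sum_{i\ge0}\rho^ig_{n-i},\qquad \hat h_n=\psi(z_n),\qquad w^+_{j,n}=T_{\hat h_n\bar\lambda_j}(w_{j,n}).$$
*Then $g_n,z_n\ge\lambda_-$, and the following are negligible:*
$$g_n-\frac{\|H\theta_n\|^2+\operatorname{tr}\Sigma}{d},\qquad z_n-\zeta_n,\qquad \hat h_n-h_n,\qquad \sum_jp_j|w_{j,n+1}-w^+_{j,n}| .$$

*Proof.* Write $u_n=H\theta_n$, $a_j=h_n\bar\lambda_j$ and $\gamma_{j,n}=(\|P_ju_n\|^2+\operatorname{tr}P_j\Sigma)/d$. Then
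$$P_ju_{n+1}=(1-a_j)P_ju_n-a_jP_j\eta_n+\sqrt{2h_n}\,\bar\lambda_jP_j\xi_n+P_jE_n,$$
with $\|E_n\|\le CJ^{-1}(\|u_n\|+\|\eta_n\|+\|\xi_n\|)$. Take squared norms and divide by $d$. Summed over $j$, the contribution of $E_n$ is negligible.

The other fluctuations are bounded multiples of $d^{-1}$ times
$$\langle P_ju_n,\eta_n\rangle,\quad\langle P_ju_n,\xi_n\rangle,\quad\langle P_j\eta_n,\xi_n\rangle,\quad\|P_j\eta_n\|^2-\operatorname{tr}P_j\Sigma,\quad\|P_j\xi_n\|^2-\operatorname{tr}P_j .$$
The second moments of these five quantities sum over $j$ to $O(d)$. By Cauchy–Schwarz, their total absolute contribution has mean $O(\sqrt{J/d})$. This bound does not require $h_n$ to be independent of $\eta_n$.

Using $1+a^2-(1-a)^2=2a$ and $\sum_j|\bar\lambda_j\operatorname{tr}P_j-\operatorname{tr}P_jH|\le Cd/J$, we obtain
$$\gamma_{j,n+1}=(1-a_j)^2\gamma_{j,n}+2a_jp_j+e_{j,n},\qquad \sum_j|e_{j,n}|\ \text{ negligible}.\tag{9}$$
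In the same way, $\|G_n\|^2/d-\sum_j\gamma_{j,n}$ is negligible.

For $\gamma,p\ge0$,
$$p-(1-a)^2\gamma-2ap=(1-a)^2(p-\gamma)-a^2p\le(1-2a)_+(p-\gamma)_+ .$$
Hence the bounded variable $Y_n=\sum_j(p_j-\gamma_{j,n})_+$ satisfies $Y_{n+1}\le(1-2h_-\lambda_-)_+Y_n+\sum_j|e_{j,n}|$. By stationarity it is negligible.

Set $w_{j,n}=\max(\gamma_{j,n}/p_j,1)$, so that $\sum_j|p_jw_{j,n}-\gamma_{j,n}|=Y_n$. The lower bounds follow from $\sum_jp_j\ge\lambda_-$. The first two negligibility claims are now immediate. The third follows from (7). The fourth follows from (9) and $|\partial_aT_a(w)|\le Cw$. ∎

### A.3 Two inequalities

For $w,w'>0$, let
$$\varphi(w)=w-\log w,\qquad K(w,w')=\int_w^{w'}\max\{(w/t)^{1/2},(w/t)^{1/3}\}\,dt .$$
The function $K$ equals $w$ times a concave function of $w'/w$. It is therefore jointly concave and homogeneous of degree one, and so it is superadditive.

**Lemma 3.**

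*(a) For all $a>0$ and $w\ge1$,*
$$a\,K(w,T_aw)\ge2[\varphi(T_aw)-\varphi(w)].$$

*(b) Assume (A1). Let $z,z'>0$ with $z'\ge\rho z$, and put $h=\psi(z)$, $h'=\psi(z')$. Then*
$$(h-\rho h')K(z,z')\le(1-\rho)\int_z^{z'}\psi(t)\,dt-c\,z\,(h'-h)^2 .$$

*Proof of (a).* Let $w'=T_aw$ and $t=\sqrt{w'/w}$. Then $t>|1-a|$ and $w(t+1-a)(t-1+a)=2a$. Direct substitution gives
$$2aw(t-1)-2[\varphi(w')-\varphi(w)]=4\mathcal R(a,t),\qquad \mathcal R(a,t)=\log t-(t-1)+\frac{(t-1)^2}{t-1+a}.$$
The function $\mathcal R$ is nonincreasing in $a$. Since $a<1+t$,
$$\mathcal R(a,t)\ge\log t-\frac{t-t^{-1}}2=-\frac12\int_1^t(1-1/s)^2\,ds .\tag{10}$$

If $t\le1$, then $K(w,w')=2w(t-1)$ and the right side of (10) is nonnegative. This proves the claim in that case.

If $t>1$, then
$$K(w,w')=2w(t-1)+2w\int_1^t(s^{1/3}-1)\,ds .$$
For $a\le2$, the claim follows from $\mathcal R(a,t)\ge\log t-2(t-1)/(t+1)\ge0$. For $a>2$ we have $aw>2$, so (10) gives
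$$aK(w,w')-2[\varphi(w')-\varphi(w)]\ge\int_1^t\big[4(s^{1/3}-1)-2(1-1/s)^2\big]\,ds .$$
The integrand is nonnegative because $2(1-1/s)^2\le\log s\le3(s^{1/3}-1)$. The first of these bounds is Cauchy–Schwarz applied to $\int_0^{\log s}e^{-x}dx$.

*Proof of (b).* Put $u=z'/z$ and $c_0=(1-\rho)-3\kappa(1+\rho)$. By (A1), $c_0$ is bounded below by a positive constant. Let
$$\mathcal D=\frac1{zh}\Big[(1-\rho)\int_z^{z'}\psi-(h-\rho h')K(z,z')\Big].$$
The gain bound gives $\psi(zt)\ge ht^{-\kappa}$ for $t\ge1$, and the reverse inequality for $t\le1$.

Suppose $u\ge1$. Put $L=\log u$ and $I=\int_1^ut^{-1/3}dt\ge L$, so that $K=zI$. Under the weight $t^{-1/3}dt$, the variable $\log t$ has an increasing density on $[0,L]$, so its mean is at least $L/2$. Thus
$$\int_1^ut^{-\kappa}dt\ge I\big(1+(\tfrac13-\kappa)L/2\big).$$
Also $1-\rho h'/h\le1-\rho+\rho\kappa L$. Together these give $\mathcal D\ge c_0IL/6\ge c_0L^2/6$.

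Suppose $u<1$. Put $s=1-\sqrt u$, so that $K=-2zs$. By concavity, $t^{-\kappa}\le1+2\kappa(t^{-1/2}-1)$. Therefore
$$\int_u^1t^{-\kappa}dt\le1-u+2\kappa s^2,\qquad \frac{h'}h\le1+\frac{2\kappa s}{\sqrt u}.$$
Since $2s-(1-u)=s^2$, we get
$$\mathcal D\ge s^2\big[(1-\rho)(1-2\kappa)-4\kappa\rho/\sqrt u\big]\ge c_0s^2 .$$
The last step uses $4\rho/\sqrt u\le4\sqrt\rho\le1+5\rho$.

In both cases $\mathcal D\ge c\min(1,\log^2u)$, while $|h'-h|\le h_+\min(1,\kappa|\log u|)$. ∎

### A.4 Control of the stepsize

**Lemma 4.** *The increment $h_{n+1}-h_n$ is negligible.*

*Proof.* Let $g_n^+=\sum_jp_jw^+_{j,n}\ge\lambda_-$. Multiply Lemma 3(a) by $p_j/\bar\lambda_j$, sum over $j$, and use superadditivity:
$$\hat h_nK(g_n,g_n^+)\ge2\sum_j\frac{p_j}{\bar\lambda_j}\big[\varphi(w^+_{j,n})-\varphi(w_{j,n})\big].$$
The function $\varphi$ is 1-Lipschitz on $[1,\infty)$. The function $K(g_n,\cdot)$ is $(1+\sqrt{g_n/\lambda_-})$-Lipschitz on $[\lambda_-,\infty)$. By Lemma 2, we may replace $w^+_{j,n}$ by $w_{j,n+1}$ on both sides with negligible error. The right side then has mean zero, so
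$$\mathbb E\,\hat h_nK(g_n,g_{n+1})\ge-Cd^{-c}.$$

Superadditivity also gives $K(z_n,z_{n+1})\ge\rho K(z_{n-1},z_n)+(1-\rho)K(g_n,g_{n+1})$. Multiply by $\hat h_n$ and use stationarity, followed by Lemma 3(b):
$$(1-\rho)\,\mathbb E\,\hat h_nK(g_n,g_{n+1})\le\mathbb E\big[(\hat h_n-\rho\hat h_{n+1})K(z_n,z_{n+1})\big]\le-c\,\mathbb E(\hat h_{n+1}-\hat h_n)^2 .$$
Here $\int_{z_n}^{z_{n+1}}\psi$ has mean zero by stationarity, and $z_n\ge\lambda_-$. Hence $\hat h_{n+1}-\hat h_n$ is negligible, and Lemma 2 transfers this to $h_n$. ∎

**Lemma 5.** *For each $b>0$, $\;\mathbb P(h_n\ge2/\lambda_1+b)\to0$.*

*Proof.* Let $L=\lceil\log^2d\rceil$, and let $\mathcal E$ be the event that $h_i\ge2/\lambda_1+b/2$ for all $-1\le i<L$. By Lemma 4, $\max_{0\le i<L}|h_i-h_{-1}|$ is negligible. It therefore suffices to show that $\mathbb P(\mathcal E)\to0$.

The coordinate $x_i=\langle v_1,\theta_i\rangle$ satisfies $x_{i+1}=A_ix_i+\omega_i(h_i)$, where
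$$A_i=1-\lambda_1h_i,\qquad \omega_i(h)=-h\langle v_1,\eta_i\rangle+\sqrt{2h}\,\langle v_1,\xi_i\rangle .$$
On $\mathcal E$ we have $|A_i|\ge1+\lambda_-b/2$, and
$$X:=\frac{x_L}{A_0\cdots A_{L-1}}=x_0+\sum_{i=0}^{L-1}\frac{\omega_i(h_i)}{A_0\cdots A_i}.$$
On $\{h_{-1}\ge2/\lambda_1\}$, define $\tilde X$ by the last expression with every $h_i$ replaced by $h_{-1}$. Lemma 4 gives $\mathbb E[|X-\tilde X|;\mathcal E]\le CL^3d^{-c}\to0$.

Given $(\theta_0,\zeta_{-1})$, the variable $\tilde X$ is Gaussian with variance at least $2h_-/(h_+\lambda_+)^2$. So for fixed $t>0$,
$$\mathbb P(\mathcal E,\ |X|\le t)\le Ct+o(1).$$
On $\mathcal E\cap\{|X|>t\}$ we have $|x_L|\ge t(1+\lambda_-b/2)^L\ge d$ for large $d$. By Lemma 1 this has probability $O(1/d)$. Letting $t\downarrow0$ completes the proof. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Part 1.* By Lemmas 2 and 4, for fixed $n$ and $L$,
$$g_n=\sum_jp_j\,T^L_{h_0\bar\lambda_j}(w_{j,n-L})+\text{negligible},\tag{11}$$
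where $T^L$ is the $L$-fold iterate. Fix $b>0$.

First consider $\mathcal A=\{h_0\le h_*-b\}$. On this event, all $a=h_0\bar\lambda_j$ satisfy $|1-a|\le q_b<1$. Hence $T_a^L(w)\le(1-a/2)^{-1}+q_b^{2L}w$. Also
$$\sum_j\frac{p_j}{1-h_0\bar\lambda_j/2}=S(h_0)+O_b(1/J)\le S_*+O_b(1/J).$$
Letting $d\to\infty$ and then $L\to\infty$ in (11) gives $\mathbb E[(g_n-S_*)_+;\mathcal A]\to0$ for each fixed $n$. Summing with the geometric weights gives $\mathbb E[(\zeta_0-S_*)_+;\mathcal A]\to0$. But (7) implies $\zeta_0\ge S_*+cb$ on $\mathcal A$. Thus $\mathbb P(\mathcal A)\to0$.

Next consider $\mathcal A'=\{h_0\ge h_*+b\}$. If $h_*+b/2\ge2/\lambda_1$, Lemma 5 applies. Otherwise put $a_j^*=h_*\bar\lambda_j$ and $w_j^*=(1-a_j^*/2)^{-1}$, which is bounded in terms of $b$. For $a\ge a_j^*+b\lambda_-$ and $1\le w\le w_j^*$,
$$T_a(w)-w=2a(1-w/w_j^*)+a(a-a_j^*)w\ge cb .$$
Since $T_a$ is nondecreasing, there is $L=L(b)$ such that $T_a^L(w)\ge w_j^*$ for all $w\ge1$. Moreover $\sum_jp_jw_j^*=S_*+O_b(1/J)$. As before, (11) gives $\mathbb E[(S_*-\zeta_0)_+;\mathcal A']\to0$. Since $\zeta_0\le S_*-cb$ on $\mathcal A'$, we get $\mathbb P(\mathcal A')\to0$.

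Thus $h_n-h_*\to0$ in probability. Because $S_*$ stays in a compact interval and $\psi^{-1}$ is continuous, $\zeta_n-S_*\to0$ in probability. The same holds with $z_n$ in place of $\zeta_n$, and hence with $g_n=(z_n-\rho z_{n-1})/(1-\rho)$. Lemmas 1 and 2 give the stated $L^2$ convergence. All estimates were uniform.

*Part 2.* The difference $\delta_n=\theta_n-\theta_n^*$ satisfies
$$\delta_{n+1}=(I-h_*H)\delta_n+r_n,\qquad r_n=(h_*-h_n)G_n+(\sqrt{2h_n}-\sqrt{2h_*})\,\xi_n .$$
By part 1 and Lemma 1, $\mathbb E\|r_n\|^2=o(d)$. On the range of $P$, the matrix $I-h_*H$ is a uniform contraction. Stationarity gives $\mathbb E\|P\delta_n\|^2=o(d)$.

The Gaussian vector $P\theta_n^*$ has covariance of bounded norm. Therefore $\|HP\theta_n\|^2=\operatorname{tr}(H^2PC_*)+o(d)$ in $L^1$. Part 1 and (1) give $\|H\theta_n\|^2=\operatorname{tr}(H^2C_*)+o(d)$. Subtracting proves the second claim.

*Part 3.* When $\Sigma=0$, the midpoint of $\theta_n^*$ and $\theta_{n+1}^*$ is a centred Gaussian with covariance
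$$(I-h_*H/2)^2C_*+\tfrac{h_*}2I=H^{-1}.$$
It differs from the midpoint of the adaptive chain by $(I-h_*H/2)\delta_n+r_n/2$. Let $P$ project onto all eigenvalues with $h_*\lambda\le2-b$. The norm of this difference is at most
$$\|P\delta_n\|+\tfrac b2(\|\theta_n\|+\|\theta_n^*\|)+\|r_n\| .$$
Since $\operatorname{tr}C_*\le dS_*/\lambda_-^2$, its $L^2$ norm is at most $Cb\sqrt d+o(\sqrt d)$. Let $b\downarrow0$. ∎

*Proof of Corollary 1.* On compact subsets of $[0,2/\Lambda)$, the function $S$ converges uniformly to $S_\infty(h)=\int(1-h\lambda/2)^{-1}\nu(d\lambda)$. This limit increases to $s_c$ as $h\uparrow2/\Lambda$.

If $\psi(s_c)<2/\Lambda$, then $h_*$ converges to the unique root of $h=\psi(S_\infty(h))$, which is below $2/\Lambda$. So $\|C_*\|$ is bounded, and Theorem 1(2) applies with $P=I$. This proves the first case.

If $\psi(s_c)>2/\Lambda$, then $h<\psi(S_\infty(h))$ for all $h<2/\Lambda$. Hence $h_*\to2/\Lambda$ and $S_*\to\psi^{-1}(2/\Lambda)$. The diagonal calculation behind (1) gives
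$$\frac{\operatorname{tr}(H^2Q_bC_*)}d=S_*-\int_{\lambda\le\Lambda-b}\frac{\nu_d(d\lambda)}{1-h_*\lambda/2}-\frac{\operatorname{tr}Q_b\Sigma}d .\tag{12}$$
Let $d\to\infty$ and then $b\downarrow0$. The integral tends to $s_c$. The last term is at most $\nu_d((\Lambda-b,\infty))$, and it vanishes because $s_c<\infty$ implies $\nu(\{\Lambda\})=0$. Theorem 1(2) now gives the formula for $c_*$.

With a spectral gap, $Q_b=v_1v_1^\top$ for small $b$ and large $d$. So $x_n=\langle v_1,\theta_n\rangle$ satisfies $x_n^2/d\to c_*$. Finally,
$$x_{n+1}+x_n=(2-\lambda_1h_n)x_n+\omega_n(h_n)=o(\sqrt d)$$
in probability. The sign therefore alternates, and stationarity makes the two signs asymptotically equally likely. ∎

### A.6 Proofs of Theorem 2 and Corollary 2

In the first three steps, $d$ is fixed and constants may depend on it. Write $\theta_n=y_n+\varepsilon x_n$, where $y_n=\Pi\theta_n$ and $x_n$ is normal to $\Gamma$ at $y_n$.

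*Step 1: moments.* We have $\varepsilon^{-1}\nabla\ell(\theta_n)=H(y_n)x_n+O(R\|x_n\|)$. For small $R$, the argument for (8) shows that the proposed point lies within distance $\varepsilon(q\|x_n\|+Z_n)$ of $y_n$. Here $q<1$ and $Z_n=C(1+\|\eta_n\|+\|\xi_n\|)$.

If the proposal is rejected, then $\|x_n\|\le R/\varepsilon<q\|x_n\|+Z_n$. Thus in either case
$$\|x_{n+1}\|\le q\|x_n\|+Z_n .$$
A rejection requires $Z_n>(1-q)R/\varepsilon$, so its probability is smaller than every power of $\varepsilon$. The chain is Feller, since the boundary of the tube has measure zero. As in Lemma 1, invariant laws exist, and all stationary moments of $x_n$ and $\zeta_n$ are bounded uniformly in $\varepsilon$.

*Step 2: the normal variables.* Pass to a further subsequence along which $(y_0,x_0,\zeta_{-1})$ converges in law to $(y,x,\zeta)$. Let $N_y$ be the orthogonal projection onto the normal space. Up to errors that vanish in probability,
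$$y_1=y_0,\qquad G_0=H(y_0)x_0+\eta_0,\qquad x_1=x_0-h_0G_0+\sqrt{2h_0}\,N_{y_0}\xi_0 .$$
The limit law is invariant under this update, which fixes $y$. For almost every $y$, the conditional law of $(x,\zeta)$ is therefore invariant for the Gaussian chain (3), with $H=H(y)$ and $\Sigma=\sigma^2H(y)$.

*Step 3: the tangential variables.* For smooth $f$ on $\Gamma$, set $\tilde f=f\circ\Pi$. This function is constant on normal fibres. Hence $\nabla\tilde f(\theta)$ is tangent to $\Gamma$ at $\Pi\theta$. On $\Gamma$, its Hessian vanishes on pairs of normal vectors and has trace $\Delta f$.

Expand the identity $\varepsilon^{-2}\mathbb E[\tilde f(\theta_1)-\tilde f(\theta_0)]=0$ to second order. Rejections and the Taylor remainder contribute $o(1)$ by Step 1. For the first-order term, use
$$\nabla\ell(y+\varepsilon x)=\varepsilon H(y)x+\tfrac12\varepsilon^2\nabla^3\ell(y)[x,x]+O(\varepsilon^3\|x\|^3).$$
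The vectors $H(y)x$ and $\eta$ are normal, so they contribute nothing. The noise $\xi$ is centred and independent of $h$ and $\theta_0$. The first-order term thus tends to $-\frac12\mathbb E[h\,x^\top B_{\nabla f}x]$. The second-order term tends to $\mathbb E[h\,\Delta f(y)]$.

This proves the equation in (6), with
$$V_d(y)\cdot v=\frac{\mathbb E[h\,x^\top B_vx\mid y]}{2\,\mathbb E[h\mid y]} .$$
On the exceptional null set of $y$, put $V_d=d\,\nabla F_d$.

*Step 4: the drift for large $d$.* The spectral gap gives $h_*\lambda_2\le2-c$. Apply Theorem 1(2) with $Q=v_1v_1^\top$. It shows that $\langle v_1,x\rangle^2=v_1^\top C_*v_1+o(d)$ in $L^1$. It also shows that $Px$ is within $o(\sqrt d)$ in $L^2$ of a Gaussian with bounded covariance $PC_*P$.

Consequently the cross term $\langle v_1,x\rangle\langle B_vv_1,Px\rangle$ is $o(d)$ in $L^1$. Here $C_*$ commutes with $H$, so it has no cross term either. Together with Theorem 1(1), this gives, uniformly in $y$ and unit $v$,
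$$V_d\cdot v=\tfrac12\operatorname{tr}(B_vC_*)+o(d),\qquad C_*=H^{-1}+(1+\sigma^2)\frac{h_*}2\Big(I-\frac{h_*}2H\Big)^{-1}.$$

The expression minimized in $F_d$ has derivative $(S(h)-\psi^{-1}(h))/4$, which is strictly increasing. Its unique minimizer is the interior point $h_*(y)$, which is continuous in $y$. The envelope theorem and the derivative formula for spectral traces give
$$\nabla F_d\cdot v=\frac{\operatorname{tr}(B_vC_*)}{2d}.\tag{13}$$
This completes the proof of (6). Since $\operatorname{tr}C_*\le Cd$, it also shows that the $F_d$ are uniformly Lipschitz.

*Step 5: closed curves.* Parametrize $\Gamma$ by arclength, with period $T$, and put $W(y)=\int_0^yV_d$. Equation (6) says that $(\mu^d)'+V_d\mu^d$ is constant as a distribution. So $\mu^d$ has a Lipschitz density. Solving this linear equation with periodic boundary conditions shows that the density is proportional to
$$e^{-W(y)}\int_y^{y+T}e^{W(s)}\,ds .$$
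On $[0,2T]$ we have $W=d(F_d-F_d(0))+o(d)$. Since $F_d$ is periodic, the density is a constant times $e^{-dF_d+o(d)}$. The uniform Lipschitz bound makes the normalizing constant $e^{d\min F_d+o(d)}$. ∎

*Proof of Corollary 2.* The claim about the posterior follows from $\det H(y)\propto\Lambda(y)$. Since only the top eigenvalue depends on $y$, (13) becomes
$$\nabla F_d=\frac{v_1^\top C_*v_1}{2d}\,\nabla\Lambda .$$
Apply (12) along any convergent sequence $y_d$. It shows that $v_1^\top C_*v_1/d\to c_*(\Lambda(y))$ uniformly on $\Gamma$, where $c_*$ is continuous and positive on the range of $\Lambda$.

The simple eigenvalue $\Lambda$ is smooth. Taking $f=\Lambda$ in (6) and dividing by $d$ gives
$$\int c_*(\Lambda)\,\|\nabla\Lambda\|^2\,d\mu^d\to0 .$$
So every weak limit is supported on the critical set.

Finally, up to additive constants, $F_d$ converges uniformly to $\frac12\int^{\Lambda(y)}c_*(\lambda)\,d\lambda$, a strictly increasing function of $\Lambda(y)$. On a closed curve, the density formula of Theorem 2 then gives concentration on the global minimizers of $\Lambda$. ∎
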